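\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}

\title{When Geometric Quantiles Agree with Tukey Depth:\\
Spherical Symmetry, and a Threshold at Infinite Variance}
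\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Geometric (spatial) quantiles and halfspace (Tukey) depth each produce a nested family of central regions, and the two families are the same for spherically symmetric distributions. We prove the converse. The proof needs one integrability condition at the median, and no assumption on moments or on the shape of the regions. We then turn to extreme regions. If the variance is infinite and Feller's compactness condition holds, asymptotic agreement alone forces the contours to become spheres. No regular variation is assumed, and the statement fails for tail indices arbitrarily close to two from above. As an application, under Feller's condition the two depths are asymptotically proportional exactly when all projections share a regularly varying tail of index below two, and the constant of proportionality determines that index.
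\end{abstract}

\section{Introduction}

A distribution on $\real^d$ has no canonical quantiles, so central regions, ranks and outliers depend on a choice of construction. Two of the standard choices are the halfspace depth of Tukey \cite{Tukey} and the geometric quantiles of Chaudhuri \cite{Chaudhuri}. The first has convex, affine equivariant regions, but is costly to compute. The second comes from a convex minimisation and determines the distribution \cite{Koltchinskii}, but its regions can be nonconvex and elongated across the data \cite{GS17,HK}.

The extremes of each notion have been studied separately: see \cite{GS15,GS17,PV} for geometric quantiles, \cite{HE} for Tukey depth, and \cite{SKV23} for sample versions of both. Singha, Kratz and Vadlamani \cite{SKV}, whose aim is to read the tail of a distribution from its quantiles, recently related the two. They proved that a geometric quantile region of high order contains a Tukey region of explicit level. They also asked how tight such an inclusion can be, and computed the largest inscribed Tukey region in examples.

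Under spherical symmetry the fit is perfect, because both families consist of concentric balls. We ask whether it can be perfect in any other case. This is not a visibly overdetermined problem, since agreement is one scalar equation for one unknown density. Center-outward quantiles, the third standard construction, do agree with Tukey depth for some nonspherical distributions (Remark~\ref{rem:OT}).

Our first theorem shows that geometric quantiles do not: the two families of regions coincide only under spherical symmetry. Our second theorem assumes only that the fit becomes perfect in the extreme limit. Within Feller's class of distributions, this forces asymptotically spherical contours if the variance is infinite. If the variance is finite, it does not. The second theorem also gives a characterisation of regularly varying tails by the ratio of the two depths.

To our knowledge, no converse of this kind has been proved before. The closest results are the inclusion of \cite{SKV}, the limit shapes found in \cite{GS15,GS17,HE} under moment or regular variation assumptions, and the numerical comparison of geometric and center-outward contours in \cite{HK}. We borrow three ideas. Smooth Tukey regions are floating bodies, that is, all their supporting hyperplanes cut off the same probability \cite{KZ,NSW}. Euclidean distances and signs are averages of univariate ones, a classical formula used in statistics in, for instance, \cite{BF}. Finally, comparing two solutions where their ratio is largest is the principle of the sliding method \cite{BN}. Together they lead to a maximum principle for the eccentricity of the common contours.

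{\it Notation.} We work in $\real^d$, $d\ge2$, with the Euclidean norm. We write $\hat z=z/\|z\|$ and $\hat0=0$. The letters $u,v,w$ denote unit vectors, $\omega$ is the uniform probability on $S^{d-1}$, and $d_H$ is the Hausdorff distance, in which all limits of sets are taken. For a symmetric matrix $\Sigma$, put $\Sigma(v)=\ip{\Sigma v}{v}$. For a random vector $X$, put
\[
T_v(t)=\pr(\ip vX>t),\quad \underline T=\inf_vT_v,\quad \overline T=\sup_vT_v,\quad \bar F(t)=\pr(\|X\|>t).
\]

{\it Structure of the paper.} Section~\ref{sec:prelim} recalls the two notions. Section~\ref{sec:exact} treats exact agreement. Section~\ref{sec:extreme} treats asymptotic agreement under infinite variance, and Section~\ref{sec:finite} gives the counterexamples with finite variance. The appendix proves a regularity property of geometric contours used in both theorems.

\section{Preliminaries}\label{sec:prelim}

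Throughout, the distribution of $X$ has no atoms and is not concentrated on a line.

\begin{definition}[Geometric quantile \cite{Chaudhuri}]
For $\|\xi\|<1$, the geometric quantile $q(\xi)$ is the unique minimiser of $z\mapsto\E[\|X-z\|-\|X\|]-\ip\xi z$. The geometric median is $m=q(0)$, and the region of order $\alpha\in[0,1)$ is $G(\alpha)=\{q(\xi):\|\xi\|\le\alpha\}$.
\end{definition}

The rank function $R(x)=\E[\widehat{x-X}]$ is a homeomorphism from $\real^d$ onto the open unit ball, with inverse $q$ \cite[Theorem 6.2]{KP}. Hence $G(\alpha)=\{\|R\|\le\alpha\}$ and $\partial G(\alpha)=\{\|R\|=\alpha\}$. These regions vary continuously with $\alpha$, and each lies in the interior of the later ones. The spatial depth is $SD=1-\|R\|$.

For a line $\ell=z+\real u$ and a point $y$, the function $t\mapsto\ip u{\widehat{z+tu-y}}$ is nondecreasing, and
\begin{equation}\label{eq:line}
\frac{d}{dt}\ip u{\widehat{z+tu-y}}=\frac{\dist(y,\ell)^2}{\|z+tu-y\|^3}\qquad(y\notin\ell).
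\end{equation}
Since $\E[\dist(X,\ell)^2(1+\|X\|)^{-3}]$ is positive and continuous in $\ell$, we get $\|R(x)-R(x')\|\ge c\|x-x'\|$ on each bounded set. Thus $q$ is locally Lipschitz.

We denote the support function of $G(\alpha)$ and its extreme values by
\[
k_\alpha(v)=\max_{x\in G(\alpha)}\ip vx,\qquad a(\alpha)=\min_vk_\alpha(v),\qquad b(\alpha)=\max_vk_\alpha(v).
\]
Consider a convex body with the origin in its interior. Its support function is largest (smallest) exactly in the directions of its farthest (nearest) boundary points, and there it equals their norm. We call the ratio of these two values the \emph{eccentricity} of the body. A boundary point is \emph{smooth} if it has only one outer unit normal, and such a normal is called \emph{regular}.

\begin{definition}[Halfspace depth \cite{Tukey}]
The depth $HD(x)$ is the infimum of $\pr(X\in H)$ over closed halfspaces $H\ni x$. The Tukey region of level $\tau>0$ is the compact convex set $\D(\tau)=\{HD\ge\tau\}$.
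\end{definition}

By definition,
\begin{equation}\label{eq:meet}
\pr(X\in H)\ge\tau\quad\text{for every closed halfspace $H$ that meets }\D(\tau).
\end{equation}
The reverse inequality is available at regular normals. The argument, which approaches the boundary from outside, is standard; compare \cite[Lemma 4]{LN}.

\begin{lemma}\label{lem:tukey}
Suppose that $\D(\tau_n)/r_n$ converges to a convex body $K$ with support function $h$, and let $v$ be a regular normal of $K$. Then there are $v_n\to v$ and $t_n\to h(v)$ such that $T_{v_n}(r_nt_n)<\tau_n$.
\end{lemma}

\begin{proof}
Let $x$ be a smooth point with normal $v$, and choose $z_n\to x$ with $r_nz_n\notin\D(\tau_n)$. Some halfspace $\{y:\ip{v_n}{y-r_nz_n}\ge0\}$ has probability less than $\tau_n$. By \eqref{eq:meet} it misses $\D(\tau_n)$. Every limit point of $(v_n)$ is therefore an outer normal of $K$ at $x$, and so equals $v$. Take $t_n=\ip{v_n}{z_n}$.
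\end{proof}

\section{Exact agreement and spherical symmetry}\label{sec:exact}

We compare the regions as sets, with no prescribed relation between the order $\alpha$ and the level $\tau$.

\begin{theorem}[Exact agreement]\label{thm:exact}
Assume that
\begin{equation}\tag{A}\label{eq:A}
\E\|X-m\|^{-1}<\infty.
\end{equation}
\begin{enumerate}
\item Let $0<\alpha_1\le1$. If $G(\alpha)$ is a Tukey region for every $\alpha\in(0,\alpha_1)$, then these regions are balls centred at $m$. Moreover, $\pr(\ip v{X-m}>t)$ does not depend on $v$ when $t$ is the radius of one of them.
\item We have $\D(HD(x))=G(\|R(x)\|)$ for every $x$ with $HD(x)>0$ if and only if $X$ is spherically symmetric about $m$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:ranks}
Let $X$ have a positive, locally bounded density, and let $X'$ be an independent copy. Then $HD$ and $SD$ rank $X$ and $X'$ in strictly opposite orders with positive probability, unless $X$ is spherically symmetric.
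\end{cor}

\begin{rem}[On condition \eqref{eq:A}]
The condition is local, and it holds whenever $X$ has a bounded density near $m$. Elsewhere the distribution may be singular, and its tails are arbitrary.
\end{rem}

\begin{rem}[On other quantile notions]\label{rem:OT}
Geometric quantiles are often computed after a linear standardisation. Tukey regions are affine equivariant, so in the setting of Corollary~\ref{cor:ranks} some standardisation makes the two notions agree if and only if $X$ is elliptical.

The theorem has no analogue for center-outward quantiles, as defined in \cite{HK}. Let $Z$ follow their spherical reference distribution, and let $X=BZ$ with $B$ symmetric positive definite. The center-outward quantile map is $z\mapsto Bz$, and its regions are exactly the elliptical Tukey regions of $X$.
\end{rem}

The proof rests on two propositions. The first compares $R$ with the tails of the projections. Let $c_d^{-1}=\int|v_1|\,\omega(dv)$, and define the probability measures
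\[
\pi_u(dv)=2c_d\ip vu_+\,\omega(dv),\qquad \pi(dt)=(d-1)\,t\,(1-t^2)^{(d-3)/2}dt\quad\text{on }(0,1).
\]
Under $\pi_u$, the variable $\ip vu$ has law $\pi$.

\begin{proposition}\label{prop:env}
For every $x\ne0$,
\begin{gather}
\ip{R(x)}{\hat x}=1-2\int T_v(\ip vx)\,\pi_{\hat x}(dv),\label{eq:radial}\\
2\int\underline T(t\|x\|)\,\pi(dt)\ \le\ SD(x)\ \le\ 2\int\overline T(t\|x\|)\,\pi(dt).\label{eq:env}
\end{gather}
\end{proposition}

\begin{proof}
By rotation invariance, $\hat z=c_d\int v\sgn\ip vz\,\omega(dv)$. The integrand is even, so for $y\ne x$,
\begin{equation}\label{eq:crofton}
\widehat{x-y}=2c_d\int_{\ip vx>0}v\,\big(1-2\cdot\mathbf 1\{\ip vy>\ip vx\}\big)\,\omega(dv).
\end{equation}
Taking $y=X$ and expectations gives \eqref{eq:radial}, and with it the right inequality in \eqref{eq:env}.

For $t>0$ we have $T_v(t)+T_{-v}(t)\le1$. Hence $|1-2T_v(t)|\le g(t):=1-2\underline T(t)$, and $g$ is nondecreasing. For any $u$, \eqref{eq:crofton} now gives
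\[
\ip{R(x)}u\le c_d\int|\ip vu|\,g(|\ip vx|)\,\omega(dv)\le c_d\int|\ip v{\hat x}|\,g(|\ip vx|)\,\omega(dv)=\int g(t\|x\|)\,\pi(dt).
\]
The middle step is the Hardy--Littlewood rearrangement inequality, since $|\ip vu|$ and $|\ip v{\hat x}|$ have the same law under $\omega$. Maximising over $u$ proves the left inequality.
\end{proof}

The second proposition supplies regular normals. Geometric contours are $C^1$ when the density is bounded \cite{Konen}, but we need a statement for singular measures. These arise as limits in Section~\ref{sec:extreme} even when $X$ has a smooth density. The proof is in the appendix.

\begin{proposition}\label{prop:reg}
Let $\mu$ be a locally finite measure on an open set $\Omega\subset\real^d$, and let $f:\Omega\to\real$. Let $(K_s)_{s\in I}$ be convex bodies depending continuously on $s$ in an open interval $I$, with $\partial K_s\subset\Omega$ and $K_s\subset\operatorname{int}K_{s'}$ for $s<s'$. Assume that for each $s$ and each $x\in\partial K_s$:
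\begin{itemize}
\item[(a)] near $x$, $f(z)=\Phi(z,R_B(z))$, where $R_B(z)=\int_B\widehat{z-y}\,\mu(dy)$, $B$ is a neighbourhood of $x$ of finite measure, and $\Phi$ is $C^2$ near $(x,R_B(x))$;
\item[(b)] there is $c>0$ such that $f(z)-f(x)\ge c\dist(z,K_s)$ for all $z\notin K_s$ near $x$.
\end{itemize}
Then the pairs $(s,v)$ such that $v$ is a regular normal of $K_s$ are dense in $I\times S^{d-1}$.
\end{proposition}

\noindent{\it Proof of Theorem~\ref{thm:exact}.} Take $m=0$. For part 1, write $G(\alpha)=\D(\tau(\alpha))$. The regions increase strictly, so $\tau$ is strictly decreasing.

\step{Step 1: the regions are floating bodies.}
Proposition~\ref{prop:reg} applies to $f=\|R\|$ and the bodies $G(\alpha)$, $0<\alpha<\alpha_1$. Condition (a) is clear. For (b), if $z\notin G(\alpha)$, then $q(\alpha\widehat{R(z)})$ belongs to $G(\alpha)$ and is within $C(\|R(z)\|-\alpha)$ of $z$, because $q$ is locally Lipschitz.

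The map $(v,t)\mapsto T_v(t)$ is lower semicontinuous. Lemma~\ref{lem:tukey}, with constant sequences, therefore gives $T_v(k_\alpha(v))\le\tau(\alpha)$ when $v$ is a regular normal of $G(\alpha)$. Every pair $(\alpha,v)$ is a limit of such pairs with larger orders, so the inequality holds for all pairs. Together with \eqref{eq:meet}, it yields
\[
T_v(k_{\alpha'}(v))\le\tau(\alpha')\le T_v(k_\alpha(v))\qquad(\alpha<\alpha'<\alpha_1).
\]
Letting $\alpha'\downarrow\alpha$, we obtain
\begin{equation}\label{eq:float}
T_v(k_\alpha(v))=\theta(\alpha):=\tau(\alpha+)\qquad\text{for all }v.
\end{equation}
The function $\theta$ is strictly decreasing. It is at most $1/2$, since the halfspaces for $v$ and $-v$ are disjoint.

\step{Step 2: the innermost regions are nearly balls.}
We have $\|\widehat{x-X}+\hat X\|\le2\|x\|/\|X\|$. By \eqref{eq:A} and dominated convergence,
\[
R(x)=Ax+o(\|x\|),\qquad A=\E\big[(I-\hat X\hat X^\top)/\|X\|\big],
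\]
and $A$ is positive definite. Hence $k_\alpha(v)\sim\alpha\|A^{-1}v\|$ as $\alpha\to0$, uniformly in $v$. Let $\ell_v$ be the inverse of $\alpha\mapsto k_\alpha(v)$, so that $\ell_v(t)\sim t/\|A^{-1}v\|$ uniformly. Put $\psi=1-2\theta$, which is nonnegative and increasing. By \eqref{eq:radial} and \eqref{eq:float},
\begin{equation}\label{eq:centre}
A(u)+o(1)=\int\frac{\psi(\ell_v(r\ip vu))}{r}\,\pi_u(dv)\qquad(r\to0).
\end{equation}
Restricting the integral to $\ip vu\ge1/2$ shows that $\psi(r)=O(r)$.

Fix a small $r_0$ and write $\mathcal M_n[\phi]=|\log\eps_n|^{-1}\int_{\eps_n}^{r_0}\phi(r)\,dr/r$. Choose $\eps_n\to0$ so that $\mathcal M_n[\psi(r)/r]$ has a limit $c$. A change of variable gives $\mathcal M_n[\psi(\lambda r)/r]\to c\lambda$ for $\lambda>0$. By monotonicity, the same holds with $\lambda r(1+o(1))$ in place of $\lambda r$. Applying $\mathcal M_n$ to \eqref{eq:centre} and using dominated convergence, we find
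\[
A(u)=c\int\frac{\ip vu}{\|A^{-1}v\|}\,\pi_u(dv)\qquad\text{for all }u.
\]
In particular $c>0$. Suppose that the extreme eigenvalues of $A$ satisfy $\nu_-<\nu_+$. Then $\nu_-<\|A^{-1}v\|^{-1}<\nu_+$ for almost every $v$. An eigenvector $u$ for $\nu_-$ gives $c\int t\,\pi(dt)<1$, while one for $\nu_+$ gives $c\int t\,\pi(dt)>1$. So $A$ is a multiple of the identity, and $b(\alpha)/a(\alpha)\to1$ as $\alpha\to0$.

\step{Step 3: a maximum principle.}
Suppose that $b(\alpha_2)>a(\alpha_2)$ for some $\alpha_2<\alpha_1$. By Step 2, $b/a$ attains its maximum $\Lambda>1$ over $(0,\alpha_2]$ at some $\alpha$. For $t\in(0,1)$, define $\alpha_t^-,\alpha_t^+\in(0,\alpha)$ by $a(\alpha_t^-)=t\,a(\alpha)$ and $b(\alpha_t^+)=t\,b(\alpha)$. Then
\[
b(\alpha_t^-)\le\Lambda a(\alpha_t^-)=b(\alpha_t^+).
\]
Thus $\alpha_t^-\le\alpha_t^+$, and by Step 2 the inequality is strict for small $t$.

By \eqref{eq:float}, $\underline T(t\,a(\alpha))\ge\theta(\alpha_t^-)$ and $\overline T(t\,b(\alpha))\le\theta(\alpha_t^+)$. Apply \eqref{eq:env} at a nearest point $y$ and a farthest point $x$ of $\partial G(\alpha)$:
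\[
1-\alpha=SD(y)\ge2\int\theta(\alpha_t^-)\,\pi(dt)>2\int\theta(\alpha_t^+)\,\pi(dt)\ge SD(x)=1-\alpha.
\]
This contradiction shows that $a=b$ on $(0,\alpha_1)$. With \eqref{eq:float}, part 1 follows.

\step{Step 4: proof of part 2.}
Suppose that the regions through each point of $P=\{HD>0\}$ coincide. The set $P$ contains the relative interior of the convex hull of the support of $X$. Hence $\alpha_1=\sup_P\|R\|$ is positive, and $X$ lies in the closure of $P$ almost surely. For $x\in P$ we have $G(\|R(x)\|)\subset P$, so every $G(\alpha)$ with $\alpha<\alpha_1$ is a Tukey region. By part 1, $T_v(t)$ does not depend on $v$ for $0<t<b(\alpha_1-)$. It vanishes for $t\ge b(\alpha_1-)$. All projections of $X$ therefore have the same law, and $X$ is spherical by the Cram\'er--Wold theorem.

Conversely, if $X$ is spherical, then $\|R(x)\|$ is a strictly increasing function of $\|x\|$. The depth $HD(x)=\pr(X_1\ge\|x\|)$ decreases strictly in $\|x\|$ as long as it is positive. Both regions through $x$ are then the ball of radius $\|x\|$.\qed

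\medskip\noindent{\it Proof of Corollary~\ref{cor:ranks}.}
Both depths are continuous, so the set of oppositely ranked pairs is open. If it has probability zero, it is empty. By continuity, $\|R(x)\|\le\|R(y)\|$ then implies $HD(x)\ge HD(y)$. So $HD=\phi(\|R\|)$ with $\phi$ nonincreasing. Moving a point into its minimising halfspace lowers its depth strictly, because the density is positive. Hence $HD$ is constant on no open set, and $\phi$ is strictly decreasing. Theorem~\ref{thm:exact} applies.\qed

\section{Agreement of extreme regions under infinite variance}\label{sec:extreme}

We now require nothing of the central regions. We measure how well $G(\alpha)$ can be fitted by a Tukey region, inscribed or not, by
\[
\delta(\alpha)=\frac{\inf\{d_H(G(\alpha),\D(\tau)):\ \tau>0,\ \D(\tau)\ne\emptyset\}}{\diam G(\alpha)}.
\]
The only regularity imposed on the tail is Feller's compactness condition \cite{Feller}:
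\begin{equation}\tag{F}\label{eq:F}
\limsup_{r\to\infty}\frac{r^2\,\pr(\|X\|>r)}{\E[\|X\|^2;\|X\|\le r]}<\infty.
\end{equation}

\begin{theorem}[Asymptotic agreement]\label{thm:extreme}
Assume \eqref{eq:F} and $\E\|X\|^2=\infty$. If $\delta(\alpha)\to0$ as $\alpha\to1$, then
\begin{equation}\label{eq:round}
\frac{\max_u\|q(\alpha u)\|}{\min_u\|q(\alpha u)\|}\ \underset{\alpha\to1}{\longrightarrow}\ 1.
\end{equation}
Moreover, for all $\Lambda'>1$ and $M\ge1$, and all sufficiently large $t$,
\begin{equation}\label{eq:iso}
\overline T(\Lambda't)\le\underline T(t)+\bar F(Mt).
\end{equation}
\end{theorem}

In the next statement, regular variation is a conclusion of the comparison between the two depths.

\begin{cor}\label{cor:ratio}
Under \eqref{eq:F}, the following are equivalent.
\begin{enumerate}
\item $HD(x)/SD(x)$ has a limit $c\in(0,\infty)$ as $\|x\|\to\infty$.
\item There are $\beta\in(0,2)$ and a function $T$, regularly varying with index $-\beta$, such that $T_v(t)\sim T(t)$ uniformly in $v$.
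\end{enumerate}
In that case $\delta(\alpha)\to0$, and $c$ determines $\beta$ through
\begin{equation}\label{eq:c}
\frac1{2c}=\int t^{-\beta}\,\pi(dt)=\frac{\Gamma(1-\frac\beta2)\,\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+1-\beta}2)}.
\end{equation}
\end{cor}

\begin{cor}\label{cor:mrv}
Let $X$ be multivariate regularly varying with index $\beta\in(0,2)$ and spectral probability measure $\Theta$. Then $\delta(\alpha)\to0$ if and only if $W(v)=\int\ip vu_+^\beta\,\Theta(du)$ is constant. For $\beta\ne1$, this means that $\Theta$ is uniform.
\end{cor}

\begin{rem}[On condition \eqref{eq:F}]
The condition involves only $\|X\|$. By Karamata's theorem it holds whenever $\bar F$ is regularly varying with a negative index, whatever the angular behaviour of $X$. It covers the example of \cite[Appendix A]{SKV} with Student margins of $1.2$ and $2.2$ degrees of freedom. There \eqref{eq:iso} fails, so $\delta(\alpha)$ does not tend to zero, for any copula.
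\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:extreme}.}
We rescale the distribution and show that the limit regions are floating bodies of a limit measure. A maximum principle then excludes eccentricity unless that measure vanishes. This last case, in which only a covariance matrix survives, is treated separately. Fix levels $\tau(\alpha)$ with $d_H(G(\alpha),\D(\tau(\alpha)))=o(\diam G(\alpha))$.

\step{Step 1: rescaling.}
Put $V(r)=\E[\|X\|^2\wedge r^2]$ and $L(r)=V(r)/r^2$. The function $L$ is continuous and decreases to $0$, and $V(r)\to\infty$. Almost everywhere, $rL'(r)/L(r)=-2\E[\|X\|^2;\|X\|\le r]/V(r)$. So \eqref{eq:F} gives $\gamma>0$ such that
\begin{equation}\label{eq:decay}
L(Mr)\le M^{-\gamma}L(r)\qquad(M\ge1,\ r\text{ large}).
\end{equation}

Let $r_n\to\infty$ and $\mu_n=\pr(X/r_n\in\cdot)/L(r_n)$. View the probability measures $(\|y\|^2\wedge1)\mu_n(dy)$ in polar coordinates, on $[0,\infty)\times S^{d-1}$. They are tight by \eqref{eq:decay}, and we pass to a weakly convergent subsequence. Write the part of the limit on $\{\|y\|>0\}$ as $(\|y\|^2\wedge1)\mu(dy)$. Let $\Sigma$ be the matrix of second moments of its part on $\{0\}\times S^{d-1}$. We call $(\mu,\Sigma)$ a \emph{limit pair}. For $0<\rho\le1$, \eqref{eq:decay} gives
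\[
\rho^{-2}\tr\Sigma+\int(\rho^{-2}\|y\|^2\wedge1)\,\mu(dy)=\lim_n\frac{L(\rho r_n)}{L(r_n)}\ge\rho^{-\gamma}.
\]
Hence $\Sigma\ne0$ or $\mu$ has infinite mass.

Let $S_n(x)=SD(r_nx)/L(r_n)$. For $x\ne0$, put $\kappa(x,y)=1-\ip{\hat x}{\widehat{x-y}}$ and
\[
S(x)=\int\kappa(x,y)\,\mu(dy)+Q(x),\qquad Q(x)=\frac{\tr\Sigma-\Sigma(\hat x)}{2\|x\|^2}.
\]
Let $N$ consist of the origin and the atoms of $\mu$. We claim that
\begin{equation}\label{eq:conv}
S_n(x_n)\to S(x)\qquad\text{whenever }x_n\to x\notin N.
\end{equation}
For $y\ne x$ we have $\kappa(x,y)=\frac12\|\hat x-\widehat{x-y}\|^2$ and $\|\hat x-\widehat{x-y}\|\le2(1\wedge\|y\|/\|x\|)$. The ratio $\kappa(x,y)/(\|y\|^2\wedge1)$ is bounded in $y$, locally uniformly in $x$. It is continuous off $y=x$, and extends continuously to $\|y\|=0$ with value $(1-\ip{\hat x}{\hat y}^2)/(2\|x\|^2)$. This proves \eqref{eq:conv} with $1-\ip{R(z)}{\hat z}$ in place of $SD(z)$. For large $r=\|z\|$, the difference satisfies
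\begin{equation}\label{eq:tangential}
0\le\|R(z)\|-\ip{R(z)}{\hat z}\le\|R(z)-\hat z\|^2\le4\,(\E[\|X\|\wedge r])^2/r^2.
\end{equation}
This is $o(L(r))$, because $\E[\|X\|\wedge r]\le C+(V(r)\bar F(C))^{1/2}$ for every $C$ and $V(r)\to\infty$. So \eqref{eq:conv} holds. The bound on $\kappa$ also gives $S_n(x)\le2\|x\|^{-\gamma}$ for $\|x\|\ge1$.

\step{Step 2: the limit regions.}
For $s>0$ and large $n$, put $\alpha_n(s)=1-L(r_n)/s$ and
\[
G_n(s)=G(\alpha_n(s))/r_n=\{S_n\ge1/s\},\qquad D_n(s)=\D(\tau(\alpha_n(s)))/r_n.
\]
The sets $G_n(s)$ are bounded uniformly in $n$. By \eqref{eq:conv}, each of their limit points $K$ satisfies
\begin{equation}\label{eq:sandwich}
S(x)>1/s\ \Longrightarrow\ x\in K\ \Longrightarrow\ S(x)\ge1/s\qquad(x\notin N).
\end{equation}
Since $\delta\to0$, both properties hold for the convex sets $D_n(s)$ as well. This is the only use of $\delta\to0$ in the present step. Let $K$ be a limit point of $D_n(s)$.

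\emph{The origin is interior to $K$.} We have $S(tu)\to\infty$ as $t\to0$ for all but at most two $u$. If $\Sigma\ne0$, this comes from $Q$. Otherwise $\mu$ is infinite, and Fatou's lemma bounds the lower limit from below by $\int(1+\ip u{\hat y})\mu(dy)$, which is finite for at most one $u$. So the convex set $K$ meets all but two open rays from $0$, which proves the claim.

Call $u$ \emph{degenerate} if $\mu$ is carried by $\real u$ and $\Sigma(u)=\tr\Sigma$. At most two directions are degenerate. By \eqref{eq:line}, $S$ decreases strictly along every other ray. With \eqref{eq:sandwich}, it follows that $S>1/s$ on a dense subset of $K\setminus N$. Hence $K$ is the closure of $\{x\notin N:S(x)>1/s\}$. We denote this set by $K_s$ and its support function by $h_s$. The whole sequence $D_n(s)$ converges to $K_s$.

\emph{The measure $\mu$ has no atoms.} Suppose that $\mu\{z\}=p>0$. Then $S=S_0+p\,\kappa(\cdot,z)$ with $S_0$ continuous at $z$. Take $1/s=S_0(z)+p/2$ and $w\perp z$. For all but countably many small $\rho$, \eqref{eq:sandwich} shows that $K_s$ contains the points $z+\rho(\hat z\pm3w)$ but not their midpoint. This contradicts convexity. So $S$ is continuous, and $S_n\to S$ locally uniformly on $\real^d\setminus\{0\}$.

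\emph{No direction is degenerate.} Suppose that $u$ is degenerate, and take $w\perp u$. By \eqref{eq:meet},
\[
\tau(\alpha_n(s))/L(r_n)\le\mu_n\{y:\ip wy\ge h_s(w)/2\}\to0.
\]
For $z\notin K_s$ there are therefore halfspaces $\{y:\ip{v_n}{y-z}\ge0\}$ that miss $D_n(s)$ and whose $\mu_n$-measure tends to $0$. A limit point $v$ of $(v_n)$ satisfies $\ip vz\ge h_s(v)>0$ and $\mu\{y:\ip v{y-z}>0\}=0$. This open halfspace contains $tz$ for all $t>1$. Hence $\mu$ vanishes outside $K_s$ for every $s$. As $\bigcap_sK_s=\{0\}$, we get $\mu=0$. Then $S=0$ along the ray through $u$, which is impossible since $0$ is interior to $K_s$.

By \eqref{eq:line} and compactness, we now have $S(x)-S((1+t)x)\ge ct$ for $0\le t\le1$, with $c>0$ uniform on compact subsets of $\real^d\setminus\{0\}$. Consequently $\partial K_s=\{S=1/s\}$, and the bodies $K_s$ grow continuously and strictly from $\{0\}$ to $\real^d$. Property \eqref{eq:sandwich} determines a closed set uniquely, so $G_n(s)\to K_s$ too.

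Proposition~\ref{prop:reg} applies to $f=-S$ on $\real^d\setminus\{0\}$. Condition (b) follows from the radial estimate just given. For (a), let $B$ be the ball with centre $x$ and radius $\|x\|/2$. Near $x$, the function $f(z)-\ip{\hat z}{R_B(z)}$ is smooth, because the $z$-derivatives of $\kappa(z,y)$ are $O(\|y\|^2\wedge1)$ for $y\notin B$.

Given any $\alpha_n\to1$, we may choose $r_n$ with $L(r_n)=1-\alpha_n$. Along a subsequence, $G(\alpha_n)/r_n\to K_1$, and we say that the limit pair is \emph{attached to} $(\alpha_n)$. Since $0$ is interior to $K_1$,
\[
\Lambda:=\limsup_{\alpha\to1}b(\alpha)/a(\alpha)<\infty.
\]
For every limit pair, each $K_s$ has eccentricity at most $\Lambda$.

\step{Step 3: the regions are almost floating bodies.}
Fix $\eps\in(0,1/2)$ and $M\ge1$. We claim that for $\alpha$ near $1$ and all $v,w$,
\begin{equation}\label{eq:almost}
T_v((1+\eps)k_\alpha(v))-\bar F(Mb(\alpha))\ \le\ \tau(\alpha)\ \le\ T_w((1-\eps)k_\alpha(w)).
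\end{equation}
The right inequality follows from \eqref{eq:meet}, the choice of $\tau$, and $\Lambda<\infty$.

Suppose that the left one fails along $\alpha_n\to1$ and $v_n\to v$, and take an attached limit pair. By Proposition~\ref{prop:reg}, there are $s>1$ and a regular normal $v'$ of $K_s$ such that
\[
h_s(v')+M\|v-v'\|\max h_1<(1+\eps)h_1(v).
\]
Since $K_s\not\subset K_1$, we have $\tau(\alpha_n(s))\le\tau(\alpha_n)$ for large $n$. Lemma~\ref{lem:tukey} gives $v_n'\to v'$ and $t_n\to h_s(v')$ with $T_{v_n'}(r_nt_n)<\tau(\alpha_n)$. For large $n$, the inequalities $\ip{v_n}X>(1+\eps)k_{\alpha_n}(v_n)$ and $\|X\|\le Mb(\alpha_n)$ together imply $\ip{v_n'}X>r_nt_n$. So the left inequality holds at $(\alpha_n,v_n)$, a contradiction.

We draw three consequences. First, choosing $\alpha$ with $(1-\eps)k_\alpha(w)=t$ and $\eps$ small shows that \eqref{eq:iso} holds for every $\Lambda'>\Lambda$.

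Second, put $V_v(r)=\E[\ip vX^2\wedge r^2]=2\int_0^rt\,(T_v+T_{-v})(t)\,dt$. Integrating \eqref{eq:iso} and using \eqref{eq:decay} gives
\begin{equation}\label{eq:V}
V_v(\Lambda'r)\le\Lambda'^2\big(V_w(r)+2M^{-\gamma}V(r)\big)+O(1).
\end{equation}
For any limit pair and any $\rho>0$,
\begin{equation}\label{eq:Vlim}
\frac{V_v(\rho r_n)}{V(r_n)}\to\Sigma(v)+\int(\ip vy^2\wedge\rho^2)\,\mu(dy).
\end{equation}
Take $r=\rho r_n$ in \eqref{eq:V}, and let $n\to\infty$, $\rho\to0$, $M\to\infty$ and $\Lambda'\downarrow\Lambda$ in turn. We obtain
\begin{equation}\label{eq:Sigma}
\Sigma(v)\le\Lambda^2\,\Sigma(w)\qquad\text{for all }v,w.
\end{equation}

Third, put $U_v(t)=\mu\{y:\ip vy>t\}$. Divide \eqref{eq:almost} at $\alpha_n(s')$ by $L(r_n)$, and let $n\to\infty$, $M\to\infty$ and $\eps\to0$. For $s<s'$, this gives
\[
U_v(h_{s'}(v))\le\mu\{y:\ip wy\ge h_{s'}(w)\}\le U_w(h_s(w)).
\]
Letting $s'\downarrow s$, we see that $\vartheta(s):=U_v(h_s(v))$ does not depend on $v$. In particular,
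\begin{equation}\label{eq:U}
U_v(t)\le U_w(t/\Lambda)\qquad\text{for all $v,w$ and $t>0$}.
\end{equation}
The function $\vartheta$ decreases strictly as long as it is positive. Indeed, if $\vartheta(s)=\vartheta(s')$ with $s<s'$, then the open slabs $\{y:h_s(v)<\ip vy<h_{s'}(v)\}$ are $\mu$-null. They cover the complement of $K_s$, because for $y\notin K_s$ the continuous function $v\mapsto\ip vy-h_s(v)$ changes sign on the sphere. So $\vartheta(s)=0$.

\step{Step 4: a maximum principle.}
Suppose that $\Lambda>1$, and consider a limit pair for which some $K_{s_0}$ has eccentricity $\Lambda$. We show that $\mu=0$.

Let $x$ and $y$ be a farthest and a nearest point of $\partial K_{s_0}$. Let $O$ be the reflection exchanging $\hat x$ and $\hat y$, so that $y=Ox/\Lambda$. By \eqref{eq:crofton},
\begin{equation}\label{eq:S}
S(z)=2\int U_v(\ip vz)\,\pi_{\hat z}(dv)+Q(z).
\end{equation}
Therefore
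\[
0=S(y)-S(x)=2\int\big[U_{Ov}(\ip vx/\Lambda)-U_v(\ip vx)\big]\pi_{\hat x}(dv)+\big[Q(y)-Q(x)\big].
\]
The integrand is nonnegative by \eqref{eq:U}. The last bracket is nonnegative by \eqref{eq:Sigma}, since $\tr\Sigma-\Sigma(u)$ is a sum of $d-1$ values $\Sigma(v)$. So the integrand vanishes almost everywhere.

Suppose that $\mu\ne0$. Then $s_*=\sup\{s:\vartheta(s)>0\}$ is positive. On the open hemisphere $\ip vx>0$, define the continuous function $s(v)\le s_0$ by $h_{s(v)}(v)=\ip vx$. Strict monotonicity of $\vartheta$ gives, first almost everywhere and then by continuity,
\begin{equation}\label{eq:propagate}
h_{s(v)}(v)=\Lambda\,h_{s(v)}(Ov)\qquad\text{whenever }s(v)<s_*.
\end{equation}
Now $s(v)\to0$ as $\ip vx\to0$, so some $K_s$ with $s<s_*$ has eccentricity $\Lambda$. Starting again from that body, we may assume that $s_0<s_*$. Then \eqref{eq:propagate} holds on the whole open hemisphere. Since $h_s$ is Lipschitz with constant $\max h_s\le\Lambda\min h_s$, it follows that $\Lambda\le1+\Lambda\|v-Ov\|$ there. The closed hemisphere contains a vector fixed by $O$, so $\Lambda\le1$, a contradiction.

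Thus $\mu=0$, $\tr\Sigma=1$ and $K_s=\{z:2\|z\|^2\le s(1-\Sigma(\hat z))\}$. Let $\sigma_-\le\sigma_+$ be the extreme eigenvalues of $\Sigma$, and let $\sigma'$ be the sum of the others. By \eqref{eq:Sigma}, $\sigma_->0$ and
\[
\Lambda^2=\frac{1-\sigma_-}{1-\sigma_+}=\frac{\sigma_++\sigma'}{\sigma_-+\sigma'}\le\frac{\sigma_+}{\sigma_-}\le\Lambda^2.
\]
Hence $\sigma_+=\Lambda^2\sigma_-$. Note the orientation: $\Sigma(v)=\sigma_-$ where $h_s$ is largest, and $\Sigma(v)=\sigma_+$ where $h_s$ is smallest.

\step{Step 5: the case $\mu=0$.}
We still suppose that $\Lambda>1$. Take $\alpha_n\to1$ with $b(\alpha_n)/a(\alpha_n)\to\Lambda$. By Step 4, an attached limit pair has the form $(0,\Sigma)$, and we can fix $v,w$ with $\Sigma(v)=\Lambda^2\Sigma(w)>0$. The orientation just noted will prevent the variance in direction $v$ from building up to this ratio.

We claim that there is $\eta\in(0,\Lambda-1)$ with the following property, for all large $t$ and either choice of sign:
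\[
V_v(\Lambda t)\ge V_w(t)\ \text{ and }\ t\le k_\alpha(\pm w)\le2t\quad\Longrightarrow\quad k_\alpha(\pm v)\le(\Lambda-\eta)\,k_\alpha(\pm w).
\]
Otherwise the implication fails along some $t_n\to\infty$ and $\alpha_n'\to1$, with $\eta=1/n$ and a fixed sign. For a limit pair $(\mu',\Sigma')$ attached to $(\alpha'_n)$, we then have $h'_1(\pm v)=\Lambda h'_1(\pm w)$. Step 4 gives $\mu'=0$ and $\Sigma'(v)<\Sigma'(w)$. But $t_n$ is comparable to the scale of this limit, so $V_v(\Lambda t_n)\ge V_w(t_n)$ and \eqref{eq:Vlim} give $\Sigma'(v)\ge\Sigma'(w)$. This proves the claim.

Put $\Lambda'=\Lambda-\eta/2$ and fix $M$. Combine the claim with \eqref{eq:almost}, taking $\eps$ small and $(1-\eps)k_\alpha(\pm w)=t$. There is $t_0$ such that, for $t\ge t_0$,
\[
V_v(\Lambda't)\ge V_w(t)\quad\Longrightarrow\quad T_{\pm v}(\Lambda't)\le T_{\pm w}(t)+\bar F(Mt).
\]
Given $r>t_0$, let $t^*$ be the largest $t\in[t_0,r]$ with $V_v(\Lambda't)\le V_w(t)$, or $t_0$ if there is none. Integrating over $(t^*,r)$ and using $\Lambda'>1$ proves \eqref{eq:V} for these $v,w$ and this $\Lambda'$. As before, we get $\Sigma(v)\le\Lambda'^2\Sigma(w)$. This contradicts the choice of $v$ and $w$.

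Hence $\Lambda=1$, and \eqref{eq:iso} follows from Step 3. For any $\alpha_n\to1$ and any attached limit pair, $K_1$ is a ball centred at $0$. The contours $\partial G(\alpha_n)/r_n=\{S_n=1\}$ are connected and uniformly bounded, and they have points approaching $\partial K_1$. They eventually avoid each compact set disjoint from $\partial K_1\cup\{0\}$. So they eventually lie in every neighbourhood of $\partial K_1$, which proves \eqref{eq:round}.\qed

\medskip\noindent{\it Proof of Corollary~\ref{cor:ratio}.}
We use the elementary bounds
\begin{equation}\label{eq:HD}
\underline T(\|x\|)\le HD(x)\le\pr(\ip{\hat x}X\ge\|x\|).
\end{equation}
Assume statement 2. Then $HD(x)\sim T(\|x\|)$. By Potter's bounds, both sides of \eqref{eq:env} are equivalent to $2T(\|x\|)\int t^{-\beta}\pi(dt)$; the range $t\le C/\|x\|$ contributes only $O(\|x\|^{-2})$. This gives statement 1 and \eqref{eq:c}.

Assume statement 1. If the variance were finite, we would have $HD(x)=o(\|x\|^{-2})$, whereas $\|q(\alpha u)\|^2(1-\alpha)$ has a positive limit \cite{GS17}. So the variance is infinite. Put $\tau(\alpha)=c(1-\alpha)$. By Step 1 above, the sets $D_n(s)$ are nonempty and uniformly bounded, and their limit points satisfy \eqref{eq:sandwich}. Step 2 then shows that $D_n(s)$ and $G_n(s)$ have the same limit. Hence $\delta(\alpha)\to0$, and the whole proof of Theorem~\ref{thm:extreme} applies.

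For any limit pair, $S$ and $Q$ are therefore radial, and $U_v=U$ does not depend on $v$. At continuity points $t$ of $U$, we have $T_v(r_nt)/L(r_n)\to U(t)$ uniformly in $v$. By \eqref{eq:HD}, $U=cS$ at these points, and so everywhere, since $S$ is continuous. Equation \eqref{eq:S} becomes
\[
S(r)=2c\int S(rt)\,\pi(dt)+Q(r).
\]
Since $S\ge Q$ and $\int t^{-2}\pi(dt)=\infty$, we must have $Q=0$.

Deny's theorem \cite{Deny} states that, for a positive measure $\lambda$ with a density on $\real$, every nonnegative continuous solution of $\phi=\phi*\lambda$ is a mixture of the exponentials that solve this equation. In the variable $\log r$, it gives $S(r)=Cr^{-\beta}$, where $\beta$ is the unique solution of \eqref{eq:c}. Necessarily $\beta<2$, and $\beta>0$ because $S$ decreases strictly. As $\beta$ does not depend on the sequence $(r_n)$, we conclude that $T_v(rt)/T_w(r)\to t^{-\beta}$ as $r\to\infty$, uniformly in $v$ and $w$. This is statement 2.\qed

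\medskip\noindent{\it Proof of Corollary~\ref{cor:mrv}.}
Condition \eqref{eq:F} holds, the variance is infinite, and $T_v(t)/\bar F(t)\to W(v)$ uniformly in $v$. If $\delta\to0$, then \eqref{eq:iso} gives $\Lambda'^{-\beta}\max W\le\min W+M^{-\beta}$ for all $\Lambda'>1$ and $M\ge1$. So $W$ is constant. The converse follows from Corollary~\ref{cor:ratio}. For noninteger $\beta$, the function $W$ determines $\Theta$ \cite{BDM}.\qed

\section{Under a finite second moment}\label{sec:finite}

With finite variance, the extreme geometric contours depend to first order only on the covariance matrix \cite{GS17}, while the extreme Tukey regions depend only on the tail. The two can be adjusted independently. Since \eqref{eq:F} is automatic in this case, the next result shows that the moment threshold in Theorem~\ref{thm:extreme} is sharp.

\begin{proposition}\label{prop:finite}
Let $\beta>2$ not be an even integer. There is a centrally symmetric, multivariate regularly varying $X$ of index $\beta$ such that $\delta(\alpha)\to0$, while $\sqrt{1-\alpha}\,G(\alpha)$ converges to a convex body that is not a ball.
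\end{proposition}

\begin{proof}
Take a symmetric matrix $\Sigma$ that is close to the identity and is not a multiple of it. The set $K=\{z:\|z\|^2\le\tr\Sigma-\Sigma(\hat z)\}$ is not a ball, but is $C^\infty$-close to one. It is therefore convex, and its support function $h$ is even and $C^\infty$-close to a constant. When $\beta$ is not an even integer, the map $\phi\mapsto\int|\ip\cdot u|^\beta\phi(u)\,\omega(du)$ is a topological automorphism of the space of even $C^\infty$ functions on the sphere \cite{Rubin}. Hence $h^\beta$ is proportional to the image of a positive even probability density $\phi$.

Let $Y$ have direction with density $\phi$, and independent norm with $\pr(\|Y\|>t)=t^{-\beta}$ for $t\ge1$. Then $\pr(\ip vY>t)=C(h(v)/t)^\beta$ for $t\ge1$. Let the law of $X$ be the equal mixture of the law of $Y$ and the uniform law on a centred ellipsoid with covariance $2M\Sigma-\operatorname{Cov}Y$, where $M$ is large. Then $\E X=0$ and $\operatorname{Cov}X=M\Sigma$. For small $\tau$, the region $\D(\tau)$ is exactly $(C/2\tau)^{1/\beta}K$.

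Since $\E X=0$, a Taylor expansion gives $\|R(x)-\hat x\|=O(\|x\|^{-2})$. By the first two inequalities in \eqref{eq:tangential} and dominated convergence for $\kappa$,
\[
\|x\|^2SD(x)=\tfrac M2\big(\tr\Sigma-\Sigma(\hat x)\big)+o(1)\qquad(\|x\|\to\infty).
\]
This is the limit of \cite{GS17}, in uniform form. It shows that $\sqrt{1-\alpha}\,G(\alpha)\to\sqrt{M/2}\,K$, and hence that $\delta(\alpha)\to0$.
\end{proof}

\section{Conclusion}

Under \eqref{eq:A}, geometric quantiles and Tukey depth have the same regions only for spherical distributions. Outside that case, no relabelling of levels turns the inclusion of \cite{SKV} into an equality at all levels. Under \eqref{eq:F}, infinite variance makes the extreme regions rigid on their own, and finite variance does not. When the ratio of the two depths has a positive limit, the projections have a common regularly varying tail whose index can be read from that limit. We do not know whether \eqref{eq:A} can be removed from Theorem~\ref{thm:exact}, or \eqref{eq:F} from Theorem~\ref{thm:extreme}. Our proofs also give no numerical lower bound on $\delta(\alpha)$ in terms of the anisotropy.

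\appendix
\section{Regular Normals of Geometric Quantile Regions}

We prove Proposition~\ref{prop:reg}. Write $\mathcal H^1$ for one-dimensional Hausdorff measure and $B(x,\rho)$ for the ball with centre $x$ and radius $\rho$. Call $x\in\Omega$ \emph{balanced} if the measures $\rho^{-1}\mu(x+\rho\,\cdot)$ converge vaguely, as $\rho\to0$, to a multiple (possibly zero) of $\mathcal H^1$ on a line through the origin.

\step{Balanced boundary points are smooth.}
Let $x\in\partial K_s$ be balanced, let $B$ be as in (a), and put $\mu_\rho=\rho^{-1}\mu|_B(x+\rho\,\cdot)$. Then $\mu_\rho(B(0,t))\le Ct$ for all $\rho,t>0$. Fix a unit vector $e$. Since $\|\widehat{x\pm\rho e-y}-\widehat{x-y}\|\le2(1\wedge\rho/\|x-y\|)$, we have
\[
R_B(x\pm\rho e)-R_B(x)=O(\rho|\log\rho|).
\]
Moreover,
\[
R_B(x+\rho e)+R_B(x-\rho e)-2R_B(x)=\rho\int\big(\widehat{e-y}+\widehat{-e-y}+2\hat y\big)\,\mu_\rho(dy).
\]
The integrand is bounded, odd, continuous off three points, and $O(\|y\|^{-2})$ at infinity. The limit of $\mu_\rho$ is symmetric and has no atoms, so the integral tends to $0$. Taylor's formula for $\Phi$ now gives
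\begin{equation}\label{eq:second}
f(x+\rho e)+f(x-\rho e)-2f(x)=o(\rho).
\end{equation}
Suppose that $K_s$ has distinct outer unit normals $v,v'$ at $x$, and take $e=\widehat{v-v'}$. Then $\ip ve>0$ and $\ip{v'}{-e}>0$. Both points $x\pm\rho e$ are therefore at distance at least a constant times $\rho$ from $K_s$. By (b), this contradicts \eqref{eq:second}.

\step{Nonsmooth points cannot account for an open set of normals.}
Suppose that there are a compact interval $J\subset I$ and a closed cap $\mathcal C\subset S^{d-1}$ with centre $v_0$, both with nonempty interior, such that no $K_s$ with $s\in J$ has a regular normal in $\mathcal C$. Let $\Gamma_s$ be the set of points of $\partial K_s$ that have an outer normal in $\mathcal C$. These points are not smooth, and hence not balanced. In particular, they all satisfy $\limsup_{\rho\to0}\mu(B(x,\rho))/\rho>0$.

The set of pairs $(x,v)$ with $v\in\mathcal C$ normal to $K_s$ at $x$ is compact, and it projects onto $\mathcal C$ with convex fibres. It is therefore connected, and so is its image $\Gamma_s$. If $\Gamma_s$ is not a single point, then $\mathcal H^1(\Gamma_s)>0$. The density theorem \cite[Theorem 6.9]{Mattila} states that $\mu(E)\ge\lambda\mathcal H^1(E)$ whenever $\limsup_{\rho\to0}\mu(B(x,\rho))/(2\rho)\ge\lambda$ on $E$. It follows that $\mu(\Gamma_s)>0$. The sets $\Gamma_s$ are disjoint, so this happens for at most countably many $s$.

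For all other $s\in J$, we have $\Gamma_s=\{z_s\}$, and the support function of $K_s$ equals $\ip v{z_s}$ on $\mathcal C$. By continuity, this representation extends to all $s\in J$, with $z_s\in\Gamma_s$ continuous in $s$. For $s<s'$, strict nesting gives $\ip v{z_{s'}-z_s}>0$ for every $v\in\mathcal C$. Hence $\|z_{s'}-z_s\|\le C\ip{v_0}{z_{s'}-z_s}$. So $\Gamma=\{z_s:s\in J\}$ is a Lipschitz graph of positive length, and none of its points is balanced.

Write $\mu=g\,\mathcal H^1|_\Gamma+\mu'$ with $\mu'$ singular with respect to $\mathcal H^1|_\Gamma$. By Rademacher's theorem and the differentiation theorem for Radon measures \cite[Chapter 2]{Mattila}, the following hold at $\mathcal H^1$-almost every $x\in\Gamma$: the rescalings of $\mathcal H^1|_\Gamma$ converge to length on the tangent line, $x$ is a Lebesgue point of $g$, and $\mu'(B(x,\rho))=o(\rho)$. Every such $x$ is balanced. This contradiction proves the proposition.\qed

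\end{document}
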